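\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Rate of Algorithmic Thinking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning algorithm calls a probabilistic oracle repeatedly and passes earlier solutions to later calls. Bateni et al.\ found the best success probability $x^*$ that such algorithms can approach in a decaying model when the number of calls is unlimited.

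We determine the best success probability with $n$ calls, up to a constant factor in its distance from $x^*$. Outside of degenerate cases it is $x^*-\Theta(n^{-\beta})$, for an explicit exponent $\beta>1$. This holds for every oracle whose accuracy is a nondecreasing concave function of the number of correct solutions in its context, a class that contains the decaying models.

The rate is attained by a fixed wiring of logarithmic depth, and no algorithm does better. In the uniform model, $\beta$ is more than twice each of the exponents previously given for the branching, genetic and random sampling algorithms.
\end{abstract}

\section{Introduction}

A language model often answers a hard question more reliably after it has been shown several earlier attempts. Methods such as Recursive Self-Aggregation \cite{Ven25} repeat this step many times. Each call is expensive, so one would like to know how a given number of calls should be connected, and what the best connection achieves.

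Bateni, Cohen-Addad, Gu, Lattanzi, Meierhans and Mohri \cite{BCG25} gave a framework in which these questions are precise. Solutions are correct or wrong, and the algorithm cannot tell which. In a \emph{decaying model}, a call with $k$ solutions in its context is correct with probability $f(k)$ if one of them is correct, and with probability $g(k)\le f(k)$ otherwise. Their main result \cite[Proposition 4.6]{BCG25} identifies a fixed point $x^*$ that no algorithm exceeds and that trees of calls, called \emph{branching algorithms}, approach.

That result concerns an unlimited budget. With $n$ calls, two effects compete. A tree keeps its solutions independent but has only about $\log_k n$ levels. Reusing solutions allows more levels but creates harmful correlations. Convergence rates for three particular algorithms are given in \cite[Section 5]{BCG25}, but there is no bound in terms of $n$ that applies to all algorithms. In this article we resolve the trade-off.

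\subsection{Our Results}

Let $F_k(j)$ be the probability that a call is correct when $j$ of the $k$ solutions in its context are correct, and assume that $p=F_0(0)$ is positive. The model is \emph{concave} if every $F_k$ is nondecreasing and concave. Decaying models are the concave models in which a second correct solution is worth nothing. The experiments in \cite[Appendix A]{BCG25} show accuracy continuing to rise with further correct solutions, which is a reason to allow more general $F_k$.

Put $\varphi_k(x)=\E F_k(\mathrm{Bin}(k,x))$ and let $x_k$ be the largest fixed point of $\varphi_k$ in $[0,1]$. Leaving out the sizes $k$ for which $\varphi_k$ is the identity, put $x^*=\sup_k x_k$ and call $k$ \emph{optimal} if $x_k=x^*$. Let $\OPT_n$ be the best success probability with at most $n$ calls. A concave model is \emph{regular} if $x^*<1$, very large contexts are bounded away from optimality, and $F_k$ is not affine for optimal $k$ (Definition~\ref{def:regular}).

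\begin{theorem}\label{thm:main}
Consider a concave model with $p>0$.
\begin{enumerate}
\item[(a)] No reasoning algorithm succeeds with probability above $x^*$, and branching algorithms come arbitrarily close to $x^*$.
\item[(b)] If the model is regular, there are constants $c,C>0$, depending only on the model, such that for all $n\ge1$,
\[
c\,n^{-\beta}\le x^*-\OPT_n\le C\,n^{-\beta},
\qquad\text{where}\qquad
\beta=\max_{k\text{ optimal}}\left(1+\frac{2\log(1/\varphi_k'(x^*))}{\log k}\right)>1 .
\]
Error $O(n^{-\beta})$ is attained in depth $O(\log n)$ by the shuffle algorithm (Algorithm~\ref{alg:shuffle}).
\end{enumerate}
\end{theorem}

Part (a) extends \cite[Proposition 4.6]{BCG25} to concave models. Part (b) is the main contribution. It sharpens both halves of that proposition until they match, and it is new already for the uniform model with maximum context size $k\ge2$. For that model, write $\lambda=\varphi_k'(x^*)\in(0,1)$ and $\alpha=\log(1/\lambda)/\log k$. The error exponents compare as follows.

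\begin{center}
\begin{tabular}{ll}
\hline
Algorithm & Exponent\\
\hline
Branching \cite[Section 5.1]{BCG25} & $\alpha$\\
Genetic \cite[Section 5.2]{BCG25} & $1/2$\\
Random sampling \cite[Section 5.3]{BCG25} & $\min\{1/2,1-\lambda\}$\\
Shuffle (optimal among all algorithms) & $1+2\alpha$\\
\hline
\end{tabular}
\end{center}

Two further results complete the picture. For decaying models with nonincreasing $f$, regularity excludes only cases in which the error is exponentially small in $n$ (Proposition~\ref{prop:dichotomy}). For the exponentially and polynomially decaying models, reaching success probability $x^*-\epsilon$ takes
\[
\Theta\left(\frac{\log(1/\epsilon)}{p}+\epsilon^{-1/\beta}\right)
\]
calls, uniformly in small $p$ and $\epsilon$ (Theorem~\ref{thm:rare}). The previous upper bound for exponential decay was $O(\log(1/\epsilon)\log(1/p)/(p\epsilon^3))$ \cite[Section 7.1]{BCG25}.

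\subsection{Technical Overview}

Suppose that $k$ is the only optimal size, and let $\mu=\varphi_k'(x^*)/k$. In a tree of calls whose leaves are correct with probability $x^*$, a leaf at depth $D$ has influence $\mu^D$ on the root. The squared influences of the $k^D$ leaves sum to $(k\mu^2)^D$. For $n=k^D$ this is exactly $n^{-\beta}$.

\paragraph{The algorithm.} We measure a population of $k^D$ solutions by the success probability of a tree built on top of it. With the right wiring, this statistic follows the map $\varphi_k$ exactly in conditional expectation. The noise added in a round has variance $O((k\mu^2)^D)$, much less than the variance of order $k^{-D}$ of the fraction of correct solutions. The final error is of the order of this variance. Early noise is damped, so early populations can be small.

\paragraph{The lower bound.} Replacing any set of uses of one solution by a fresh coin of bias $x^*$ never hurts. This lets us turn an arbitrary algorithm into a tree in which selected pairs of leaves share a coin. Each pair costs at least a constant times the product of its two influences. A Kraft-type inequality shows that an algorithm with few calls must have many heavy pairs, or heavy calls of non-optimal size.

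\subsection{Related Theoretical Work}

The closest work is \cite{BCG25}, from which we take the model, the fixed point, and the use of positive correlations. Brandenberger, Doron-Arad and Mossel \cite{BDM26} study the query complexity of genetic algorithms that receive feedback. Sunkaraneni et al.\ \cite{SBN26} study amplification with critics and comparators. Amplification by iterating a polynomial is classical \cite{Val84}, and Makur, Mossel and Polyanskiy \cite{MMP20} analyze related dynamics on noisy random DAGs. We are not aware of an earlier bound on $\OPT_n$ of the kind in Theorem~\ref{thm:main}(b).

Several ingredients are borrowed. Our wiring is a perfect shuffle \cite{Sto71} of varying width. Postponing common ancestry in this way also underlies Wright's mating schemes for avoiding inbreeding \cite{Wri21} and butterfly resampling in particle filters \cite{HWCG14}. Lemma~\ref{lem:global} is an easy acyclic version of the theorem of Mossel and Roch \cite{MR10} that local submodularity implies global submodularity. Lemma~\ref{lem:replace} is in the spirit of the supermodular comparison of associated and independent variables \cite{CV04}. Lemma~\ref{lem:cov} is a biased-measure form of an inequality of Chang and Chen \cite{CC25}. We include short proofs of these three lemmas.

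\section{Preliminaries}

\paragraph{Reasoning algorithms.} As in \cite{BCG25}, an algorithm is a DAG of calls with a designated output. A call with context size $k$ has $k$ \emph{slots}, each of which reads an earlier call. We allow several slots to read the same call. Each call has a score in $\{0,1\}$. Given all earlier scores, the score is $1$ with probability $F_k(j)$, where $j$ is the number of slots that read a $1$. The DAG may be random but does not depend on the scores. Its depth is the length of a longest path. We write $\calA(C)$ for a call with context $C$.

\paragraph{Diminishing functions.} Call a polynomial $G:[0,1]^N\to[0,1]$ \emph{diminishing} if $\partial_iG\ge0$ and $\partial_i\partial_jG\le0$ on the cube for all $i,j$, including $i=j$. We use three facts.
\begin{itemize}
\item Compositions of diminishing functions are diminishing, by the chain rule.
\item A diminishing function is concave along every direction with nonnegative coordinates.
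\item Its restriction to $\{0,1\}^N$ is nondecreasing and submodular. The multilinear extension of this restriction is again diminishing, since its derivatives are averages of discrete differences.
\end{itemize}
Let $\Phi_k$ be the multilinear extension of $z\mapsto F_k(z_1+\dots+z_k)$. In a concave model $\Phi_k$ is diminishing, so $\varphi_k(x)=\Phi_k(x,\dots,x)$ is nondecreasing and concave. We write $\varphi_k^{\circ m}$ for its $m$-th iterate.

\paragraph{Regular models.} A size $k\ge1$ is \emph{neutral} if $F_k(j)=j/k$ for all $j$, or equivalently if $\varphi_k$ is the identity. A neutral call merely copies the score of a uniformly random slot. This is why neutral sizes are left out of the definitions of $x^*$ and of optimal sizes. The same convention is needed in \cite{BCG25}, since size $1$ is neutral under exponential and polynomial decay. Note that $x^*\ge x_0=p>0$. A size that is neither neutral nor optimal is \emph{bad}.

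\begin{definition}[Regular Model]\label{def:regular}
A concave model with $p>0$ is regular if
\begin{enumerate}
\item[(R1)] $x^*<1$;
\item[(R2)] for some $\gamma>0$, all but finitely many non-neutral $k$ satisfy $\varphi_k(x^*)\le x^*-\gamma$;
\item[(R3)] every optimal $k$ satisfies $k\ge2$, and its $F_k$ is not affine.
\end{enumerate}
\end{definition}

For an optimal size $k$ of a regular model, put
\[
\lambda_k=\varphi_k'(x^*),\qquad
\mu_k=\frac{\lambda_k}{k}=\partial_1\Phi_k(x^*,\dots,x^*),\qquad
\kappa_k=-\partial_1\partial_2\Phi_k(x^*,\dots,x^*).
\]
Define $\beta_k$ by $k\mu_k^2=k^{-\beta_k}$. The exponent $\beta$ of Theorem~\ref{thm:main} is the largest $\beta_k$.

\begin{lemma}\label{lem:fixed}
Consider a concave model with $p>0$.
\begin{enumerate}
\item[(i)] For non-neutral $k$, we have $\varphi_k(x)>x$ on $(0,x_k)$ and $\varphi_k(x)<x$ on $(x_k,1]$. In particular, $\varphi_k(x^*)\le x^*$ for every $k$.
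\item[(ii)] Under (R2), the set of optimal sizes is finite and nonempty. After decreasing $\gamma$, every bad size satisfies $\varphi_k(x^*)\le x^*-\gamma$.
\item[(iii)] In a regular model, every optimal $k$ satisfies $\kappa_k>0$, $0<\lambda_k<1$ and $0<F_k(1)-F_k(0)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomial $\varphi_k(x)-x$ is nonzero and concave. It is nonnegative at $0$ and nonpositive at $1$, and $x_k$ is its last root in $[0,1]$. The stated signs follow.

(ii) Finiteness is immediate. Since $x_k=\varphi_k(x_k)\le\varphi_k(x^*)$, only finitely many non-neutral $k$ have $x_k>x^*-\gamma$, so the supremum is attained. By (i), the finitely many bad sizes not covered by (R2) have $\varphi_k(x^*)<x^*$.

(iii) For $0<x<1$, the derivatives $\partial_1\Phi_k$ and $\partial_1\partial_2\Phi_k$ at $(x,\dots,x)$ are averages, with positive weights, of the first and second differences of $F_k$. Hence $\lambda_k,\kappa_k>0$ and $\varphi_k$ is strictly concave, which gives $\lambda_k<(x^*-\varphi_k(0))/x^*\le1$. The largest first difference is $F_k(1)-F_k(0)$, so it is positive. If it were $1$, then $F_k(k)=1$ and $x^*=1$.
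\end{proof}

\paragraph{Probabilistic tools.} Harris's inequality says that two nondecreasing functions of independent real random variables have nonnegative covariance. The Efron--Stein inequality gives $\Var G(Z)\le\sum_i\E(\partial_iG(Z))^2$ for multilinear $G$ and independent bits $Z$. Both can be found in \cite{BLM13}. We also use concentration for self-bounding functions, applied to submodular functions as in \cite{Von10}.

\begin{theorem}[{\cite[Theorem 6.12]{BLM13}, \cite{Von10}}]
Let $G:\{0,1\}^N\to[0,\infty)$ be nondecreasing and submodular, and suppose that changing one bit changes $G$ by at most $1$. If $Z$ has independent coordinates, then $\log\E e^{u(G(Z)-\E G(Z))}\le(e^u-u-1)\E G(Z)$ for all real $u$.
\end{theorem}

Let $G$ be diminishing with all $\partial_iG\le\delta$. Apply the theorem to $G/\delta$ with $u=-s\delta$, and use $e^u-u-1\le u^2/2$ for $u\le0$. Together with Markov's inequality, this gives for all $s,\eta\ge0$
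\begin{equation}\label{eq:conc}
\E e^{s(\E G(Z)-G(Z))}\le e^{\delta s^2/2},
\qquad
\Pr[G(Z)\le\E G(Z)-\eta]\le e^{-\eta^2/(2\delta)}.
\end{equation}

\section{The Shuffle Algorithm}\label{sec:alg}

Fix $k\ge2$, and write $\Phi=\Phi_k$ and $\varphi=\varphi_k$. A \emph{pass} over a list of $k^d$ solutions splits it into consecutive groups of $k$, calls the oracle once on each group, and returns the $k^{d-1}$ results in order. Each population is a concatenation of independent passes over the previous one.

\begin{algorithm}[h]
\caption{\textsc{ShuffleAlgorithm}$(\calA,k,D,T)$, for $D\ge2$ and $T\le D^2/4$}\label{alg:shuffle}
$d_t\gets D-\lfloor\sqrt{T-t}\rfloor$ for $t=0,\dots,T$\\
$P_0\gets$ a list of $k^{d_0}$ independent calls $\calA(\emptyset)$\\
\For{$t=1,\dots,T$}{
$m_t\gets d_t-d_{t-1}+1$\\
$P_t\gets$ the concatenation of $k^{m_t}$ independent passes over $P_{t-1}$
}
\Return the single solution left after $D$ successive passes, starting from $P_T$
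\end{algorithm}

We have $D/2\le d_t\le D$, $m_t\in\{1,2\}$ and $|P_t|=k^{d_t}$. The depth is $T+D$, and the number of calls is at most
\begin{equation}\label{eq:cost}
k^D\sum_{i\ge0}(2i+1)k^{-i}+k^D\le7k^D.
\end{equation}

Define multilinear diminishing functions $H_d$ of $k^d$ variables by $H_0(z)=z$ and
\[
H_{d+1}(z^1,\dots,z^k)=\Phi(H_d(z^1),\dots,H_d(z^k)).
\]
The \emph{value} of a list of $k^d$ solutions is $H_d$ applied to its scores. It is the conditional probability that $d$ successive passes produce a correct solution. Let $Q_t$ be the value of $P_t$, so that the algorithm succeeds with probability $\E Q_T$. Let $\calF_t$ be generated by the scores in $P_0,\dots,P_t$.

\begin{lemma}\label{lem:drift}
Given $\calF_{t-1}$, the expected value of a concatenation of $k^m$ independent passes over $P_{t-1}$ is $\varphi^{\circ m}(Q_{t-1})$, for every $m\ge0$. In particular, $\E[Q_t\mid\calF_{t-1}]=\varphi^{\circ m_t}(Q_{t-1})$.
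\end{lemma}
\begin{proof}
The value of the concatenation is $H_m$ applied to the values of the passes. These are conditionally independent, and each has conditional mean $Q_{t-1}$. By multilinearity the expectation is $H_m(Q_{t-1},\dots,Q_{t-1})=\varphi^{\circ m}(Q_{t-1})$.
\end{proof}

\section{Optimal Success Probability}

In this section we prove Theorem~\ref{thm:main}(a) and prepare the tools for the lower bound. A \emph{circuit} is a deterministic DAG whose nodes are calls to a concave oracle or \emph{coins}. A coin of bias $r$ has no slots and is independently correct with probability $r$. Nodes are listed in a topological order.

\subsection{Replacing solutions by coins}

\begin{lemma}\label{lem:global}
Fix the scores of the first $w$ nodes of a circuit to $z\in\{0,1\}^w$ and run the remaining nodes. The success probability is given by a multilinear diminishing function $G_w(z)$.
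\end{lemma}
\begin{proof}
Use backward induction on $w$. If all nodes are fixed, $G_w$ is a coordinate. If node $w$ is a call reading $i_1,\dots,i_k$, then
\[
G_{w-1}(z)=G_w\bigl(z,\Phi_k(z_{i_1},\dots,z_{i_k})\bigr)\qquad\text{for }z\in\{0,1\}^{w-1}.
\]
For a coin, the last argument is its bias. The right side is diminishing, and hence so is the multilinear extension of its restriction.
\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Suppose node $w$ is correct with probability at most $r$. Redirecting any set of slots that read $w$ to one new coin of bias $r$ does not decrease the success probability.
\end{lemma}
\begin{proof}
Insert the coin directly after $w$, and let $X$ be the score vector of the first $w$ nodes. By Lemma~\ref{lem:global}, the success probability of the new circuit, given $X$ and a coin score $z$, is $G(X,0)+z\Delta(X)$ with $\Delta$ nonnegative and nonincreasing. The old circuit corresponds to $z=X_w$.

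We can generate $X$ as a nondecreasing function of independent uniform variables, by declaring a node correct when its uniform variable exceeds its conditional failure probability. Harris's inequality then gives $\E[X_w\Delta(X)]\le\E X_w\,\E\Delta(X)\le r\,\E\Delta(X)$.
\end{proof}

\begin{corollary}\label{cor:ceiling}
If all coins of a circuit have bias at most $x^*$, then every call of size $k$ is correct with probability at most $\varphi_k(x^*)\le x^*$.
\end{corollary}
\begin{proof}
Use induction along the order. Regard the call as the output, and use Lemma~\ref{lem:replace} to redirect each of its slots to a separate coin of bias $x^*$.
\end{proof}

The next lemma measures the correlation caused by shared coins.

\begin{lemma}\label{lem:cov}
Let $G,G'$ be multilinear and diminishing, and let $Z_1,\dots,Z_N$ be independent bits of mean $x$. Then
\[
\Cov(G(Z),G'(Z))\ge x(1-x)\sum_{i=1}^N\partial_iG(x,\dots,x)\,\partial_iG'(x,\dots,x).
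\]
\end{lemma}
\begin{proof}
Reveal the bits in order. The $i$-th martingale difference of $G(Z)$ is $(Z_i-x)\Delta_i$, where $\Delta_i=\partial_iG(Z_1,\dots,Z_{i-1},x,\dots,x)$. Define $\Delta_i'$ likewise. The covariance equals $x(1-x)\sum_i\E[\Delta_i\Delta_i']$. Both $\Delta_i$ and $\Delta_i'$ are nonincreasing in $Z$, so $\E[\Delta_i\Delta_i']\ge\E\Delta_i\,\E\Delta_i'$ by Harris's inequality. Finally, $\E\Delta_i=\partial_iG(x,\dots,x)$, and likewise for $G'$.
\end{proof}

\subsection{Optimality of branching in the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Corollary~\ref{cor:ceiling} bounds the success probability of every DAG, and so of every random DAG. A single call achieves $p$. If $k$ is non-neutral and $x_k>p$, a complete $k$-ary tree of depth $L$ succeeds with probability $\varphi_k^{\circ L}(p)$. This increases to $x_k$ by Lemma~\ref{lem:fixed}(i).
\end{proof}

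Monotonicity alone does not make branching optimal. Take $0<p<1/2$, let $F_2(0)=F_2(1)=p$ and $F_2(2)=1$, and let $F_k\equiv p$ for $k\ne2$. No tree exceeds $p/(1-p)$, which is a fixed point of $x\mapsto p+(1-p)x^2$. But if each call reads the two latest solutions, then two consecutive correct solutions make all later ones correct. The success probability of this algorithm tends to $1$.

\section{Convergence Analysis}

We now prove Theorem~\ref{thm:main}(b). Throughout this section the model is regular. Constants may depend on the model, but not on $n$, $D$ or $t$.

\subsection{A lower bound for every algorithm}

\begin{proposition}\label{prop:lower}
Every algorithm with at most $n$ calls succeeds with probability at most $x^*-cn^{-\beta}$. The constant $c>0$ depends only on $x^*$, on the gap $\gamma$ of Lemma~\ref{lem:fixed}(ii), and on the $F_k$ for optimal $k$.
\end{proposition}

View each neutral call as copying a random slot. Fix these choices, and the randomness of the DAG, in the most favorable way, and bypass the copies. We may thus assume that the algorithm is deterministic and has no neutral calls. Write its success probability as $x^*-\epsilon$. Let $K$ be the largest optimal size, let $\kappa$ be the least $\kappa_k$ over optimal sizes, and put $\theta=2/(1+\beta)\in(0,1)$.

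\paragraph{The exploration tree.} We build a tree $\calT$ in which each vertex $a$ has a weight $\pi(a)$ and is labeled by a call. The root has weight $1$ and is labeled by the output. Repeatedly process an unprocessed vertex $a$ of largest weight. Let its label be a call $w$ of size $k$.
\begin{itemize}
\item If $k$ is bad, then $a$ is a \emph{bad leaf}.
\item If $k$ is optimal and $w$ labels a vertex processed earlier, then $a$ is a \emph{repeat leaf}.
\item Otherwise, $a$ gets one child for each slot of $w$. The child has weight $\mu_k\pi(a)$ and is labeled by the call that the slot reads.
\end{itemize}
Each call is expanded at most once. So the non-root vertices correspond to distinct slots, with which we identify them, and $|\calT|\le Kn+1$. Vertices are processed in nonincreasing order of weight. By acyclicity, no vertex has the same label as one of its proper descendants.

For each call of optimal size, list the vertices that it labels as $a_1,a_2,\dots$ in processing order, and form the \emph{pairs} $(a_1,a_2),(a_3,a_4),\dots$, leaving out the last vertex if the number is odd. The repeat leaves in the list are $a_2,a_3,\dots$, and $\pi(a_{2i+1})\le\pi(a_{2i})$.

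For optimal $k$ we have $k\mu_k^\theta=k^{1-(1+\beta_k)/(1+\beta)}\ge1$. Hence expanding a vertex does not decrease the sum of $\pi^\theta$ over the leaves, and
\begin{equation}\label{eq:kraft}
1\le\sum_{a\text{ leaf}}\pi(a)^\theta
\le\sum_{a\text{ bad leaf}}\pi(a)^\theta+2\sum_{(a,a')\text{ pair}}\pi(a')^\theta .
\end{equation}

Suppose we prune $\calT$ by deleting all proper descendants of some vertices. Make the leaves $a$ of the pruned tree independently correct with probabilities $x^*-e_a$, where $e_a\ge0$, and run the calls at the internal vertices. The success probability is a composition of the $\Phi_k$, so it is a diminishing function of the leaf probabilities. At $(x^*,\dots,x^*)$ its value is $x^*$ and its partial derivatives are the weights $\pi(a)$. Concavity along the direction $(e_a)$ gives
\begin{equation}\label{eq:propagate}
\Pr[\text{the root is correct}]\le x^*-\sum_a\pi(a)e_a .
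\end{equation}

Say that $a$ has \emph{level} $j$ if $2^{-j-1}<\pi(a)\le2^{-j}$. Since $\mu_k<1/2$, the vertices of one level form an antichain in $\calT$.

\begin{lemma}\label{lem:bad}
There are at most $2^{j+1}\epsilon/\gamma$ bad leaves of level $j$.
\end{lemma}
\begin{proof}
If the root is a bad leaf, then $\epsilon\ge\gamma$ by Corollary~\ref{cor:ceiling}. Otherwise, redirect each bad leaf to its own coin of bias $x^*-\gamma$, and each repeat leaf to its own coin of bias $x^*$. Corollary~\ref{cor:ceiling} holds for every intermediate circuit, so Lemma~\ref{lem:replace} applies at every step. Now \eqref{eq:propagate} gives $\epsilon\ge\gamma\sum_{a\text{ bad leaf}}\pi(a)$.
\end{proof}

\begin{lemma}\label{lem:pairs}
There are $O(4^j\epsilon)$ pairs $(a,a')$ in which $a'$ has level $j$.
\end{lemma}
\begin{proof}
The \emph{meet} of a pair is its lowest common ancestor in $\calT$. It differs from both members. Fix $h$ and $i$, and let $N$ be the number of pairs $(a,a')$ for which the meet, $a$ and $a'$ have levels $h$, $i$ and $j$, respectively.

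\underline{Selecting pairs.} For each meet $m$ of these pairs, choose the ordered pair $(u,u')$ of distinct children of $m$ that maximizes the number of these pairs with $a$ in the subtree of $u$ and $a'$ in the subtree of $u'$. Keep only those pairs. At least $N/K^2$ pairs are kept in total.

The members of the kept pairs form an antichain. Indeed, distinct meets have the same level, so their subtrees are disjoint. Under one meet, the first members share a level, the second members share a level, and the two groups lie under different children.

Prune $\calT$ below all members of kept pairs. The two slots of a pair read the same call, so we may redirect them to a common coin of bias $x^*$. Do so for each kept pair, with a new coin each time. Redirect every other leaf of the pruned tree to its own coin of bias $x^*$. By Lemma~\ref{lem:replace} and Corollary~\ref{cor:ceiling}, the success probability is still at least $x^*-\epsilon$. The output now depends only on the pruned tree and these coins. Let $X_v$ denote the score at its vertex $v$.

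\underline{The loss at one meet.} Fix a meet $m$, of size $k$ and with chosen children $u,u'$. Within the subtree of any one child of $m$, the coins are distinct. So each child is correct with probability exactly $x^*$. The children other than $u,u'$ are independent of each other and of $(X_u,X_{u'})$. By multilinearity of $\Phi_k$,
\[
\E X_m=x^*-\kappa_k\Cov(X_u,X_{u'}).
\]
Given the coins $Z$ of the kept pairs with meet $m$, the scores $X_u$ and $X_{u'}$ are independent. Their conditional means are multilinear diminishing functions of $Z$. At $(x^*,\dots,x^*)$, their derivatives in the coin of $(a,a')$ are $\pi(a)/\pi(u)$ and $\pi(a')/\pi(u')$. Since $\pi(u),\pi(u')\le\pi(m)$, Lemma~\ref{lem:cov} gives
\[
x^*-\E X_m\ge\kappa x^*(1-x^*)\sum_{(a,a')\text{ kept at }m}\frac{\pi(a)\pi(a')}{\pi(m)^2}.
\]

\underline{Adding the losses.} Distinct meets depend on disjoint sets of coins and calls. We may therefore regard the meets as independent leaves and apply \eqref{eq:propagate}:
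\[
\epsilon\ge\sum_m\pi(m)(x^*-\E X_m)\ge\kappa x^*(1-x^*)\,\frac{N}{K^2}\,2^{h-i-j-2}.
\]
Thus $N=O(2^{i+j-h}\epsilon)$. Every pair has $\pi(a)\ge\pi(a')$, so $i\le j$. Summing over $h\ge0$ and $0\le i\le j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $M_j$ count the vertices of level $j$ that are bad leaves or second members of pairs. Then $M_j\le Kn+1$, and $M_j=O(4^j\epsilon)$ by Lemmas~\ref{lem:bad} and~\ref{lem:pairs}. Use the second bound for $j\le J$ and the first for $j>J$. By \eqref{eq:kraft}, there is a constant $C_0\ge1$ such that for all integers $J\ge0$,
\[
1\le2\sum_{j\ge0}M_j2^{-\theta j}\le C_0\left(\epsilon\,2^{(2-\theta)J}+n\,2^{-\theta J}\right).
\]
Choose $J$ with $2C_0n\le2^{\theta J}\le4C_0n$. Then $\epsilon\ge(4C_0n)^{-(2-\theta)/\theta}/(2C_0)$, and $(2-\theta)/\theta=\beta$.
\end{proof}

\subsection{Convergence analysis of the shuffle algorithm}

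Fix an optimal $k$ with $\beta_k=\beta$, and drop the subscript from $\Phi_k,\varphi_k,\lambda_k,\mu_k$. Put
\[
\rho=k\mu^2=k^{-\beta},\qquad b=F_k(1)-F_k(0),\qquad
\ell=\frac{1+\lambda}{2},\qquad A=1+\left\lceil\frac{\log\rho}{\log\ell}\right\rceil .
\]
By Lemma~\ref{lem:fixed}(iii), the numbers $\rho,b,\ell$ lie in $(0,1)$. For use in Section~\ref{sec:rare}, we allow a general initial population.

\begin{proposition}\label{prop:upper}
Fix $0<\bar y<x^*$. Run Algorithm~\ref{alg:shuffle} with $T=AD$, and suppose the scores in $P_0$ are i.i.d.\ with mean at least $\bar y$. For all sufficiently large $D$, the success probability is at least $x^*-O(\rho^D)$. The constant and the threshold on $D$ depend only on $F_k$ and $\bar y$.
\end{proposition}

Every partial derivative of $\Phi$ is at most $b$, so every partial derivative of $H_h$ is at most $b^h$. The scores in $P_t$ are independent given $\calF_{t-1}$. Hence \eqref{eq:conc} applies conditionally, with $\delta=b^h$, to the value of any $k^h$ distinct entries of $P_t$.

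This bound is too weak to give the rate directly. We use it to show that values are rarely far below $x^*$, and deduce that the derivatives of $H_d$ are typically $O(\mu^d)$.

Let $I=[x^*-1/D,1]$. For large $D$, concavity gives $0\le\varphi'\le\ell$ on $I$. Therefore
\begin{equation}\label{eq:contract}
\varphi(x)\ge x^*-\ell/D\quad\text{and}\quad|\varphi(x)-x^*|\le\ell\,|x-x^*|\qquad\text{for all }x\in I.
\end{equation}
In particular $\varphi(I)\subseteq I$, and \eqref{eq:contract} also holds for $\varphi^{\circ2}$. Let $\calG$ be the event that $Q_t\in I$ for all $0\le t\le T$.

\begin{lemma}\label{lem:good}
For large $D$, we have $\Pr[\calG^c]\le\mu^{2D}$.
\end{lemma}
\begin{proof}
The iterates of $\varphi$ from $\bar y$ converge to $x^*$, and they do so geometrically because $\lambda<1$. So $\E Q_0\ge\varphi^{\circ d_0}(\bar y)\ge x^*-\ell/D$ for large $D$.

Suppose that no $Q_t$ falls more than $(1-\ell)/D$ below its conditional mean given $\calF_{t-1}$, where $\calF_{-1}$ is trivial. Then $\calG$ holds, by induction from Lemma~\ref{lem:drift} and \eqref{eq:contract}. Since $d_t\ge D/2$, inequality \eqref{eq:conc} gives
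\[
\Pr[\calG^c]\le(T+1)\exp\left(-\frac{(1-\ell)^2}{2D^2b^{D/2}}\right),
\]
which is at most $\mu^{2D}$ for large $D$.
\end{proof}

The \emph{$h$-blocks} of a population are the parts of its partition into consecutive lists of length $k^h$.

\begin{lemma}\label{lem:block}
Let $D\le t\le T$ and $0\le h<d_t$, and let $\xi$ be the value of an $h$-block of $P_t$. There is a random variable $R\ge0$ such that $\xi\ge x^*-1/D-R$ on $\calG$, and
\[
\E e^{sR}\le2\exp\left(\frac{s^2b^h}{2(1-b)}\right)\qquad\text{for all }s\ge0.
\]
\end{lemma}
\begin{proof}
We trace the block backward. Let $\calB_0$ be the given block, and suppose $\calB_i$ is an $(h+i)$-block of $P_{t-i}$. If $h+i\le d_{t-i-1}-2$, then $\calB_i$ lies inside one pass and was computed from an $(h+i+1)$-block of $P_{t-i-1}$. Call that block $\calB_{i+1}$. Let $r$ be the first index at which the condition fails. It is deterministic, and $r\le D-1\le t-1$.

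Let $\xi_i$ be the value of $\calB_i$. Then $\E[\xi_i\mid\calF_{t-i-1}]=\xi_{i+1}$ for $i<r$. The block $\calB_r$ consists of $k^m$ complete passes, for some $m\ge0$. By Lemma~\ref{lem:drift},
\[
\xi_{r+1}:=\E[\xi_r\mid\calF_{t-r-1}]=\varphi^{\circ m}(Q_{t-r-1}),
\]
which lies in $I$ on $\calG$. By \eqref{eq:conc}, we have $\E[e^{s(\xi_{i+1}-\xi_i)}\mid\calF_{t-i-1}]\le e^{s^2b^{h+i}/2}$ for $0\le i\le r$. Successive conditioning gives
\[
\E e^{s(\xi_{r+1}-\xi_0)}\le\exp\left(\frac{s^2b^h}{2(1-b)}\right).
\]
Take $R=\max\{0,\xi_{r+1}-\xi_0\}$, and use $e^{sR}\le1+e^{s(\xi_{r+1}-\xi_0)}$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $D\le t\le T$, we have $\E\Var(Q_t\mid\calF_{t-1})=O(\rho^{d_t})$.
\end{lemma}
\begin{proof}
Let $d=d_t$, and let $Z$ be the score vector of $P_t$. By the conditional Efron--Stein inequality, it suffices to prove $\E(\partial_wH_d(Z))^2=O(\mu^{2d})$ for each of the $k^d$ positions $w$.

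Write $\Psi=\partial_k\Phi$, which is a function of the first $k-1$ arguments. By the chain rule and symmetry,
\[
\partial_wH_d(Z)=\prod_{h=0}^{d-1}\Psi(\xi_{h,1},\dots,\xi_{h,k-1}).
\]
Here the $\xi_{h,i}$ are the values of the $h$-blocks that lie in the same $(h+1)$-block as $w$ but do not contain $w$. Let $R_{h,i}$ be the corresponding variables from Lemma~\ref{lem:block}.

The partial derivatives of $\Psi$ lie in $[-1,0]$, and $\Psi(x^*,\dots,x^*)=\mu$. So on $\calG$,
\[
0\le\Psi(\xi_{h,1},\dots,\xi_{h,k-1})\le\mu+\sum_i\Bigl(\frac1D+R_{h,i}\Bigr)
\le\mu\exp\Bigl(\frac1\mu\sum_i\Bigl(\frac1D+R_{h,i}\Bigr)\Bigr).
\]
Since $0\le\partial_wH_d\le1$ and $d\le D$, it follows that
\[
\E(\partial_wH_d(Z))^2\le\Pr[\calG^c]+\mu^{2d}e^{2k/\mu}\,\E\prod_{h,i}e^{2R_{h,i}/\mu}.
\]
Apply H\"older's inequality with exponent $r_h=2k(h+1)^2$ for the factor $(h,i)$. This is allowed because $\sum_{h,i}1/r_h\le1$. By Lemma~\ref{lem:block},
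\[
\E\prod_{h,i}e^{2R_{h,i}/\mu}
\le\prod_{h,i}\left(\E e^{2r_hR_{h,i}/\mu}\right)^{1/r_h}
\le2\exp\Bigl(\frac{2k}{\mu^2(1-b)}\sum_{h\ge0}r_hb^h\Bigr)=O(1).
\]
Finally, $\Pr[\calG^c]\le\mu^{2d}$ by Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $V_t=\E(Q_t-x^*)^2$ and $B_t=|\E Q_t-x^*|$. For $D<t\le T$, Lemmas~\ref{lem:drift}, \ref{lem:good} and~\ref{lem:noise} and inequality \eqref{eq:contract} give
\[
V_t=\E\bigl(\varphi^{\circ m_t}(Q_{t-1})-x^*\bigr)^2+\E\Var(Q_t\mid\calF_{t-1})
\le\ell^2V_{t-1}+O(\rho^{d_t}).
\]
Since $m_t\in\{1,2\}$, Taylor's theorem gives a constant $C_1$ with
\[
|\varphi^{\circ m_t}(x)-x^*-\lambda^{m_t}(x-x^*)|\le C_1(x-x^*)^2\qquad\text{for all }x\in[0,1].
\]
Hence $B_t\le\ell B_{t-1}+C_1V_{t-1}$. The quantity $U_t=B_t+C_1V_t/(\ell-\ell^2)$ therefore satisfies $U_t\le\ell U_{t-1}+O(\rho^{d_t})$, and $U_D=O(1)$. Unrolling the recursion,
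\[
B_T\le U_T\le O(\ell^{T-D})+O(\rho^D)\sum_{j\ge0}\ell^j\rho^{-\sqrt j}.
\]
The series converges, and $\ell^{T-D}\le\rho^D$ by the choice of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The lower bound on the error is Proposition~\ref{prop:lower}. For the upper bound we may assume that $n$ is large. By (R3), size $0$ is not optimal, so $p<x^*$. Apply Proposition~\ref{prop:upper} with $\bar y=p$ and $D=\lfloor\log_k(n/7)\rfloor$. By \eqref{eq:cost} there are at most $n$ calls. The depth is $(A+1)D=O(\log n)$, and the error is $O(k^{-\beta D})=O(n^{-\beta})$. Finally, $\beta>1$ because $\lambda<1$.
\end{proof}

\section{Uniform and General Decaying Models}

The uniform model has parameters $0<p<q<1$ and $k\ge2$. A call is correct with probability $q$ if its context has size at most $k$ and contains a correct solution. Otherwise it is correct with probability $p$.

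\begin{corollary}
In the uniform model, let $x^*\in(0,1)$ solve $x=q-(q-p)(1-x)^k$, and put $\lambda=k(q-x^*)/(1-x^*)$. Then
\[
x^*-\OPT_n=\Theta\bigl(n^{-1-2\log(1/\lambda)/\log k}\bigr).
\]
\end{corollary}
\begin{proof}
For $0<x<1$, the value $\varphi_j(x)=q-(q-p)(1-x)^j$ increases strictly over $0\le j\le k$. For $j>k$ we have $\varphi_j\equiv p$. So $k$ is the only optimal size, the model is regular, and $\varphi_k'(x^*)=\lambda$.
\end{proof}

For example, $(p,q,k)=(1/8,5/8,2)$ gives $x^*=\lambda=1/2$. The optimal error is $\Theta(n^{-3})$, while the exponent of the branching algorithm is $1$.

For the usual decaying models, regularity is exactly the condition under which the error is polynomial.

\begin{proposition}\label{prop:dichotomy}
Consider a decaying model with $p>0$ and with $f$ nonincreasing on $k\ge1$. If it is regular, then $x^*-\OPT_n=\Theta(n^{-\beta})$. Otherwise $x^*-\OPT_n\le e^{-\Omega(n)}$.
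\end{proposition}
\begin{proof}
Only the second claim is new. If $\lim_kf(k)\ge x^*$, then one call on $n-1$ empty-context solutions succeeds with probability at least $x^*(1-(1-p)^{n-1})$. Otherwise (R2) holds, because $\varphi_k\le f(k)$, and so an optimal size exists.

Suppose (R3) fails at an optimal size $k$. In a decaying model this means that $F_k$ is constant or $k=1$. In the first case, $k+1$ calls attain $x^*$. In the second, $\varphi_1$ has slope below $1$ because size $1$ is not neutral, so a chain of calls converges geometrically.

In the remaining case (R1) fails, and some optimal $k\ge2$ has $f(k)=1$. A complete $k$-ary tree with $\Omega(n)$ leaves then fails only if all its leaves are wrong.
\end{proof}

\section{Exponentially and Polynomially Decaying Models}\label{sec:rare}

In these models, a nonempty context of wrong solutions never produces a correct one. Hard questions correspond to small $p$, so we determine the dependence on $p$ as well.

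\begin{theorem}\label{thm:rare}
Fix nondecreasing concave functions $(F_k)_{k\ge1}$ with $F_k(0)=0$. Let $x^*$ be the supremum of $x_k$ over non-neutral $k\ge1$. Suppose that $x^*>0$ and that the model with $p=x^*/2$ is regular. For $0<p\le x^*/2$ and $0<\epsilon\le x^*/4$, the least number of calls that achieves success probability at least $x^*-\epsilon$ is
\[
\Theta\left(\frac{\log(1/\epsilon)}{p}+\epsilon^{-1/\beta}\right).
\]
The upper bound is attained in depth $O(\log(1/p)+\log(1/\epsilon))$. All constants are independent of $p$ and $\epsilon$.
\end{theorem}
\begin{proof}
Over this range of $p$, the limit $x^*$ and the optimal sizes do not change, and the gap $\gamma$ for $p=x^*/2$ remains valid.

\underline{Lower bound.} Proposition~\ref{prop:lower} gives $n=\Omega(\epsilon^{-1/\beta})$. For the other term, take a deterministic algorithm with at most $n$ calls and success probability $s\ge x^*-\epsilon$. Let $G(z)$ be its success probability when the empty-context calls have scores $z$. Then $G$ is nondecreasing and $G(0)=0$.

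Let $Z,Z'$ be independent copies of these scores. The coordinates of $Z\vee Z'$ are independent with mean at most $2p\le x^*$, so Corollary~\ref{cor:ceiling} gives $\E G(Z\vee Z')\le x^*$. Also $G(Z\vee Z')\ge G(Z)+\mathbf 1_{\{Z=0\}}G(Z')$. Hence $x^*\ge s+s(1-p)^n$, and
\[
\epsilon\ge\tfrac34x^*(1-p)^n\ge\tfrac34x^*e^{-2pn}.
\]
Since $\epsilon\le x^*/4$, this gives $n=\Omega(\log(1/\epsilon)/p)$.

\underline{Upper bound.} We first reach constant accuracy with the genetic algorithm of \cite{BCG25}, using shrinking populations. Fix an optimal $k$ with $\beta_k=\beta$. Put $\bar y=x^*/2$ and $a=(\varphi_k(\bar y)/\bar y)^{1/2}>1$. By concavity, $\varphi_k(y)\ge a^2y$ for $0\le y\le\bar y$. Let $y_i=pa^{i-1}$, and let $L=O(\log(1/p))$ be the first index with $y_L\ge\bar y$. For $0\le i\le L$, population $i$ has size
\[
N_i=\left\lceil\frac{4(i+\log(1/\epsilon))}{(1-1/a)^2\,y_i}\right\rceil .
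\]
These sizes sum to $O(\log(1/\epsilon)/p)$. Population $0$ uses empty contexts. Each member of a later population reads $k$ independent uniform samples from the previous one.

Say that population $i$ is \emph{good} if at least a $y_i$ fraction of it is correct. Members of population $0$ are correct with probability $p=ay_0$. Given a good population $i-1$, the members of population $i$ are independently correct with probability at least $\varphi_k(y_{i-1})\ge ay_i$. In both cases the Chernoff bound shows that population $i$ fails to be good with probability at most
\[
\exp\bigl(-(1-1/a)^2y_iN_i/2\bigr)\le\epsilon^2e^{-2i}.
\]
So population $L$ is good with probability at least $1-\epsilon/2$.

Now form $P_0$ by sampling uniformly with replacement from population $L$, and continue with Algorithm~\ref{alg:shuffle}. Given a good population $L$, the scores in $P_0$ are i.i.d.\ with mean at least $\bar y$. By Proposition~\ref{prop:upper} and \eqref{eq:cost}, another $O(\epsilon^{-1/\beta})$ calls, in depth $O(\log(1/\epsilon))$, give conditional success probability at least $x^*-\epsilon/2$.
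\end{proof}

\subsection{Exponential Decay}

\begin{corollary}
Let $f(k)=q^{k-1}$ and $g(k)=0$ for $k\ge1$, where $1/2<q<1$. Then Theorem~\ref{thm:rare} applies with
\[
x^*=2-\frac1q,\qquad \beta=2\log_2\frac1{1-q}-1 .
\]
\end{corollary}
\begin{proof}
The limit $x=2-1/q$ was found in \cite[Section 7.1]{BCG25}. We check that $2$ is the only optimal size. The ratio
\[
\frac{\varphi_{k+1}(x)}{\varphi_k(x)}=q\,\frac{1-(1-x)^{k+1}}{1-(1-x)^k}
\]
equals $1$ at $k=1$ and decreases strictly in $k$. So $\varphi_2(x)=x$, and $\varphi_k(x)<x$ for $k\ge3$. Size $1$ is neutral and $f(k)\to0$, so the model is regular for $0<p<x$. Finally, $\mu_2=q(1-x)=1-q$.
\end{proof}

For $q=3/4$, the optimal number of calls is $\Theta(\log(1/\epsilon)/p+\epsilon^{-1/3})$.

\subsection{Polynomial Decay}

\begin{corollary}
Let $f(k)=k^{-q}$ and $g(k)=0$ for $k\ge1$, where $0<q<1$. Then Theorem~\ref{thm:rare} applies with $x^*=\max_{k\ge2}x_k$, and $\beta$ is computed from $\lambda_k=k^{1-q}(1-x^*)^{k-1}$.
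\end{corollary}
\begin{proof}
Size $1$ is neutral. Since $\varphi_2'(0)=2^{1-q}>1$, we have $0<x^*\le2^{-q}<1$. Condition (R2) follows from $f(k)\to0$. Condition (R3) holds for $p<x^*$, because $F_k$ is not affine for any $k\ge2$.
\end{proof}

\section{Conclusion}

In a regular concave model, the fixed point $x^*$ determines what reasoning can achieve, and the optimal context sizes and the slopes at $x^*$ determine the cost. Trees approach the right limit, but for a given budget they lose a polynomial factor to a wiring that reuses solutions and keeps their common ancestors far away.

\paragraph{Future work.} Our depth is logarithmic, and we have not optimized its constant. The exact trade-off between depth and the number of calls remains open.

\paragraph{Limitations.} Our constants depend on the oracle and may deteriorate as it approaches a non-regular one. Scores are binary and hidden from the algorithm, as in \cite{BCG25}. Without concavity, reuse can change the limit itself, and we do not determine the optimum in that case.

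\end{document}
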